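\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Optimal sampling rates for the pathwise estimator of CVaR sensitivity with convex and concave losses}
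\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With scrambled nets, the infinitesimal perturbation analysis estimator of conditional value at risk (CVaR) sensitivity is known to have mean error $O(n^{-1/2-1/(4d-2)+\epsilon})$ under regularity conditions. We ask how far this rate can be improved by changing the points. We consider $d\ge2$ Gaussian risk factors, a confidence level above $1/2$, and pathwise derivatives that are bounded together with their first two derivatives. Any randomized set of $n$ points with probability weights is allowed, provided it is chosen independently of the model. Over strictly concave losses, the smallest worst-case root mean squared error has exact order $n^{-1/2-1/(2d)}$, and scrambled nets attain it. Over strictly convex losses, the exact order is $n^{-1/2-3/(4d+2)}$. It is attained by equally weighted points on rays, and not by any scheme whose variance stays within a constant factor of that of Monte Carlo. The same orders are optimal for the mean absolute error, up to a logarithmic factor.
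\end{abstract}

\section{Introduction}\label{sec:intro}

Derivatives of conditional value at risk (CVaR) with respect to model parameters are needed to allocate capital and to optimize portfolios. They are usually computed by simulation. The infinitesimal perturbation analysis (IPA) estimator of \citet{hongliu} ranks $n$ simulated losses and averages the pathwise derivative over the scenarios that exceed the estimated value at risk (VaR). The scenarios can be generated once and reused for many portfolios, so it is worth asking how they should be placed.

\citet{he} analyzed this estimator under randomized quasi-Monte Carlo (RQMC) sampling. For scrambled nets in dimension $d$, and under conditions on the derivative and on the boundary of the tail region, he obtained the mean error rate $O(n^{-1/2-1/(4d-2)+\epsilon})$. The exponent comes from the analysis of discontinuous integrands by \citet{hewang}, who also proved the variance bound $O(n^{-1-1/d})$ for indicator functions. See \citet{liu} for later work on such integrands. These upper bounds concern particular constructions. They do not tell us whether other points could do much better.

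Lower bounds for arbitrary points are the subject of discrepancy theory. The exponent $1/2+1/(2d)$ occurs in the mean square bounds of \citet{beck}, \citet{montgomery} and \citet{alexander} for convex bodies and half-spaces. \citet{bt} showed that, for translates and dilates of certain planar convex bodies with corners, the optimal root mean square error is $n^{-4/5}$ rather than $n^{-3/4}$. Related mean square results are due to \citet{beretti} and, for a non-smooth body in higher dimensions, to \citet{bbm}. The mean absolute error, which is the criterion in He's theorem, can behave very differently. For half-spaces it can be as small as $1/n$ times a power of $\log n$ \citep{beckchen,chentrav}. For general convex sets, the caps of \citet{schmidt} combined with the random signs of \citet{bakhvalov} give a mean error bound of order $n^{-1/2-1/(d+1)}$. We are not aware of a stronger one.

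In this paper we determine the best worst-case rates of the IPA estimator over all model-independent sampling designs, for two classes of losses. We assume $d\ge2$ Gaussian risk factors, a level $\alpha>1/2$, and a pathwise derivative that is bounded in $C^2$. There are three findings.
\begin{itemize}
\item For strictly concave losses (long gamma positions), the optimal root mean squared error (RMSE) has order $n^{-1/2-1/(2d)}$. Scrambled nets are optimal.
\item For strictly convex losses (short gamma positions), the optimal RMSE has order $n^{-1/2-3/(4d+2)}$. We construct equally weighted points that attain it. Scrambled nets remain at $n^{-1/2-1/(2d)}$, and no design whose variance is within a constant factor of the Monte Carlo variance has a better order.
\item For both classes, the mean absolute error can improve on the optimal RMSE by at most a factor of order $(\log n)^{(d+1)/2}$. Thus the exponents cannot be raised by a randomization that confines large errors to rare events.
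\end{itemize}

The lower bounds face two obstacles. First, the estimated VaR depends on the points in a nonlinear way, and for arbitrary points there is no asymptotic expansion to rely on. We handle this with losses whose level sets are nearly immobile on the support of the derivative. Second, Plancherel's identity alone does not bound a first moment from below. We prove an $L^1$ inequality that recovers a frequency band of a signed measure from its values on convex sets (Proposition~\ref{prop:key}). For convex losses we apply it on an anisotropic frequency box, a device taken from the mean square theory cited above. For $d=2$ our convex exponent agrees with that of \citet{bt}.

Section~\ref{sec:back} defines the estimator and the designs. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:ex} treats the delta-gamma model, and Section~\ref{sec:concl} concludes. The $L^1$ inequality is proved in the Appendix.

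\section{Background and Sampling Designs}\label{sec:back}

Fix $d\ge2$ and $\alpha\in(1/2,1)$. Let $\gamma$ be the standard normal distribution on $\R^d$, let $\Phi$ be the univariate standard normal distribution function, and write $\nu(h)=\int h\dd\nu$. The loss is $L_\theta(Z)$ with $Z\sim\gamma$. At the parameter value of interest, put $L=L_\theta$ and $g=\partial L_\theta/\partial\theta$. We call $(L,g)$ a model. For a probability measure $\nu$ on $\R^d$, define
\begin{equation}\label{eq:S}
v(\nu)=\inf\{y:\nu(L\le y)\ge\alpha\},\qquad
S(\nu)=\frac{1}{1-\alpha}\,\nu\bigl(g\one\{L>v(\nu)\}\bigr).
\end{equation}
Then $v(\gamma)$ is the VaR. Under the conditions of \citet{hongliu}, $S(\gamma)$ is the derivative of the CVaR with respect to $\theta$. Their estimator is $S(\mu)$, where $\mu$ is the empirical measure of the scenarios. In \citet{he}, the scenarios for a Gaussian model are the images of a scrambled $(t,m,d)$-net \citep{owen95} under the coordinatewise map $\Phi^{-1}$.

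\begin{definition}
A \emph{design of size $n$} is a random probability measure $\mu$ on $\R^d$ with at most $n$ atoms, whose law does not depend on the model. It has \emph{gain at most $\Gamma$} if
\begin{equation}\label{eq:gain}
\E\bigl[(\mu(h)-\gamma(h))^2\bigr]\le\Gamma\,\gamma(h^2)/n\qquad\text{for all }h\in L^2(\gamma).
\end{equation}
\end{definition}

A design may be deterministic, biased or unequally weighted. Monte Carlo has gain at most $1$. By \citet{owen98}, a scrambled $(t,m,d)$-net in base $b$ has gain at most $b^t\{(b+1)/(b-1)\}^d$.

Let $\cL_+$ and $\cL_-$ be the sets of strictly convex and strictly concave functions on $\R^d$, respectively. A line meets a level set of such a function in at most two points, so $L(Z)$ has no atoms. Let $\cG$ be the set of $C^2$ functions with $|g|$, $|\nabla g|$ and the operator norm $\|\nabla^2g\|$ at most $1$ everywhere. For $q\in\{1,2\}$, put
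\[
e_q(\mu,\cL_\pm)=\sup_{L\in\cL_\pm,\ g\in\cG}\bigl(\E|S(\mu)-S(\gamma)|^q\bigr)^{1/q}.
\]
Thus $e_1$ is the worst-case mean error and $e_2$ is the worst-case RMSE. The two exponents of this paper are
\[
\kappa_-=\frac12+\frac1{2d},\qquad \kappa_+=\frac12+\frac3{4d+2}=\frac{d+2}{2d+1}.
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $\alpha$.

\section{Optimal Rates for CVaR Sensitivity Estimation}\label{sec:main}

\subsection{Upper bounds}

Let $L\in\cL_+\cup\cL_-$, $g\in\cG$ and $\Omega=\{L>v(\gamma)\}$. We remove the estimated VaR as in \citet{he}. Suppose that $\mu$ consists of $n$ equally weighted points, no more than $n_0$ of which have the same loss. Then $\alpha\le\mu(L\le v(\mu))\le\alpha+n_0/n$. The sets $\Omega$ and $\{L>v(\mu)\}$ are nested, and $\gamma(\Omega)=1-\alpha$. Hence
\begin{equation}\label{eq:plug}
(1-\alpha)|S(\mu)-S(\gamma)|\le|(\mu-\gamma)(g\one_\Omega)|+|(\mu-\gamma)(\Omega)|+n_0/n.
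\end{equation}
The constant $1$ belongs to $\cG$. For an unbiased design it therefore suffices to bound $n_0$ and the variance of $\mu(g\one_\Omega)$.

\begin{lemma}\label{lem:1d}
Let $Y$ be standard normal, or chi distributed with $d$ degrees of freedom. Divide its range into intervals $I_1,\dots,I_M$ of equal probability. Let $h=u\one_I$, where $|u|,|u'|\le1$ and $I$ is an interval or the complement of one. Then $\sum_i\Var(h(Y)\mid Y\in I_i)\le C$.
\end{lemma}

\begin{proof}
Each term is at most $1$. We may therefore discard the unbounded $I_i$ and those that contain $\pm1$ or an endpoint of $I$. Each remaining term is at most $|I_i|^2$. The intervals inside $[-1,1]$ contribute at most $4$. Outside $[-1,1]$, the density is at least $c$ times the tail probability. So the $j$th interval from an infinite end has length at most $C/(j-1)$, and the squares of these lengths have a bounded sum.
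\end{proof}

The bound for nets is a short extension of the indicator bound of \citet{hewang}. We include it because we need uniformity over the models.

\begin{theorem}[Scrambled nets]\label{thm:net}
Let $\mu$ be obtained from a scrambled $(t,m,d)$-net in base $b$, with $n=b^m$. Then $e_2(\mu,\cL_\pm)\le Cn^{-\kappa_-}$, where $C$ also depends on $b$ and $t$.
\end{theorem}

\begin{proof}
Put $M=b^{\lfloor(m-t)/d\rfloor}$ and divide each axis into $M$ intervals of equal normal probability. Let $\bar h$ be the conditional expectation of $h=g\one_\Omega$ on the resulting $M^d$ boxes. The net integrates $\bar h$ exactly. Every line meets $\Omega$ in an interval or the complement of one. The Efron--Stein inequality in each box and Lemma~\ref{lem:1d} then give $\gamma((h-\bar h)^2)\le C/M$. By \eqref{eq:gain}, $\Var(\mu(h))\le Cn^{-1-1/d}$.

The lemma in the appendix of \citet{he} states that $n_0\le b^t$ with probability one, provided the loss has no atoms when one uniform input varies over an interval and the others are fixed. This holds for $L\in\cL_\pm$, and \eqref{eq:plug} completes the proof.
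\end{proof}

For a convex loss, the set $\{L\le v(\gamma)\}$ is convex and has probability greater than $1/2$. It must then contain the origin in its interior, so rays from the origin cross its boundary transversally. We exploit this by sampling more finely along the rays than across them. The construction combines the spherical-radial decomposition \citep{deak} with the local antithetic sampling of \citet{haber}.

Write $Z=\rho x/|x|$, where $\rho=|Z|$ and $x=Z/|Z|_\infty$. The radius $\rho$ has the chi density $\chi_d$ and is independent of $x$. The point $x$ lies on one of the $2d$ faces $F$ of $[-1,1]^d$, with density proportional to $|x|^{-d}$. Successive inversion of conditional distribution functions gives a smooth diffeomorphism $\Psi_F:[0,1]^{d-1}\to F$ that carries the uniform distribution to the law of $x$ given $F$.

\begin{definition}[Ray design]
Let $N\ge1$ be an integer and $M=\lceil N^{3/2}\rceil$. For each face $F$, divide $[0,1]^{d-1}$ into $N^{d-1}$ equal cubes, called cells. Independently in each cell, draw a uniform point $w$, and let $w^*$ be its reflection through the center of the cell. On each of the rays through $\Psi_F(w)$ and $\Psi_F(w^*)$, place $M$ points. Their radii are drawn independently from the chi distribution conditioned on its $M$ intervals of equal probability, one from each interval. All $n=4dN^{d-1}M$ points receive weight $1/n$.
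\end{definition}

\begin{theorem}[Convex losses]\label{thm:ray}
The ray design satisfies $e_2(\mu,\cL_+)\le Cn^{-\kappa_+}$.
\end{theorem}

\begin{proof}
The design is unbiased. Points from different cells are independent and have densities, so their losses differ with probability one. Each ray has at most two points with a given loss. Thus $n_0\le4$. Since $n\asymp N^{d+1/2}$, it suffices by \eqref{eq:plug} to show that $\Var(\mu(g\one_\Omega))\le CN^{-d-2}$.

Given the rays, Lemma~\ref{lem:1d} bounds the conditional variance by $CN^{d-1}/n^2\le CN^{-d-2}$. It remains to bound the variance of the conditional mean.

Let $K=\{L\le v(\gamma)\}$. Any closed half-space containing $K$ has probability at least $\alpha$. Hence $K$ contains the centered ball of radius $\Phi^{-1}(\alpha)>0$. The gauge $p(x)=\inf\{s>0:x\in sK\}$ is therefore convex, with Lipschitz constant at most $1/\Phi^{-1}(\alpha)$. The mean of $g\one_\Omega$ along the ray through $x\in F$ is $H(x,p(x))$, where
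\[
H(x,s)=\int_{|x|/s}^\infty g(\rho x/|x|)\chi_d(\rho)\dd\rho\quad(s>0),\qquad H(x,s)=0\quad(s\le0).
\]
Because $\chi_d$ has Gaussian decay, $H$ is bounded in $C^2$ on $F\times(-\infty,\sqrt d/\Phi^{-1}(\alpha)]$, uniformly in $g\in\cG$.

Identify $F$ with $[-1,1]^{d-1}$, with coordinate vectors $\mathbf e_i$. For each cell, choose a point $a$ of the grid $F\cap N^{-1}\Z^{d-1}$ nearest to the image of its center. Since $\Psi_F$ is bi-Lipschitz, each $a$ is chosen at most $C$ times, and the image of the cell lies in $\{x:|x-a|_1\le A/N\}$ for an integer $A=A(d)$. Let $l_a$ be an affine function supporting $p$ at $a$. The nonnegative convex function $p-l_a$ attains its maximum over this cross-polytope at a vertex. Hence, on the image of the cell,
\[
0\le p-l_a\le\delta_a:=\sum_{i=1}^{d-1}\bigl[p(a+A\mathbf e_i/N)-2p(a)+p(a-A\mathbf e_i/N)\bigr]\le C/N.
\]
Along a grid line parallel to $\mathbf e_i$, the $i$th second differences telescope to at most $2A$ first differences, each $O(1/N)$. There are $O(N^{d-2})$ such lines. Thus $\sum_a\delta_a\le CN^{d-3}$, and so $\sum_a\delta_a^2\le CN^{d-4}$.

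The function $H(\Psi_F,l_a\circ\Psi_F)$ is bounded in $C^2$. So, on the cell, $H(\Psi_F,p\circ\Psi_F)$ is within $C(\delta_a+N^{-2})$ of an affine function. The pair $w,w^*$ integrates affine functions exactly. By independence of the cells, the variance of the conditional mean is at most
\[
CN^{-2(d-1)}\sum_{\text{cells}}(\delta_a^2+N^{-4})\le CN^{-d-2}.\qedhere
\]
\end{proof}

\subsection{From the estimator to convex sets}

From now on $m\ge0$ denotes a dimension, and points of $\R^{m+1}$ are written $(x,y)$ with $y\in\R$. Let $\cH_m(\sigma)$ be the family of sets
\[
[p]=\{(x,y):y\le p(x)\},
\]
where $p:\R^m\to\R$ is concave and has Lipschitz constant at most $\sigma$. For $m=0$ these are half-lines. For a random finite signed measure $f$ on $\R^{m+1}$, put
\[
\Delta_q(f,\sigma)=\sup_{K\in\cH_m(\sigma)}\bigl(\E|f(K)|^q\bigr)^{1/q}.
\]
The next lemma bounds such a quantity by the error of the IPA estimator. Large slopes are available for convex losses, but no rotations. All rotations are available for concave losses.

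\begin{lemma}\label{lem:red}
In each case below there is a smooth nonzero $\psi\in\cG$, with $\psi\ge0$ and support in a ball of radius $1/2$, such that the stated bound holds for $q\in\{1,2\}$, every design $\mu$, and $f=\psi\cdot(\mu-\gamma)$.
\begin{itemize}
\item[(a)] For any given $\sigma>0$, $\Delta_q(f,\sigma)\le Ce_q(\mu,\cL_+)$. Here $\psi$ and $C$ also depend on $\sigma$.
\item[(b)] For some $\sigma=\sigma(d,\alpha)>0$, $\Delta_q(f',\sigma)\le Ce_q(\mu,\cL_-)$ for every rotation $f'$ of $f$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $e=e_q(\mu,\cL_+)$. Fix a ball $D=\{|z|\le r_1\}$ with $\gamma(D)>\alpha$, and let $\mathcal E$ be the event $\mu(D)\ge\alpha$. Consider the loss $|z|^2$ and a fixed smooth nonzero $g\ge0$ in $\cG$ supported in $\{v(\gamma)<|z|^2<r_1^2\}$. Outside $\mathcal E$ we have $S(\mu)=0$, whereas $S(\gamma)>0$. Therefore
\begin{equation}\label{eq:bad}
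\Prob(\mathcal E^c)^{1/q}\le Ce.
\end{equation}

Let $B$ be the closed ball of radius $1/2$ about $z_0=(0,r_2)$, and let $\psi$ be supported in $B$. Take $r_2$ so large that $B\cap D=\emptyset$ and every member of $\cH_{d-1}(\sigma)$ that meets $B$ contains $D$. For a closed convex set $K\supset D$ and $\beta>0$, consider the model
\[
L(z)=|z-z_0|^2+\beta\dist(z,K)^2,\qquad g=\psi.
\]
Let $\nu=\gamma$, or let $\nu=\mu$ on $\mathcal E$. Then $\nu(D)\ge\alpha$ and $\nu(B)\le1-\alpha<\alpha$. It follows that $1/4<v(\nu)\le(r_1+r_2)^2$ for every $\beta$. So no point of $B\cap K$ is in the tail, while each point of $B\setminus K$ is in the tail for large $\beta$. On $\mathcal E$ we obtain
\[
(1-\alpha)(S(\mu)-S(\gamma))\to f(K^c)\qquad(\beta\to\infty).
\]
The total variation of $f$ is at most $2$. Fatou's lemma and \eqref{eq:bad} thus give $(\E|f(K^c)|^q)^{1/q}\le Ce$. Taking $K=D$ gives the same bound for $f(\R^d)$, and hence for $f(K)$. If $K$ misses $B$, then $f(K)=0$.

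(b) Write $e=e_q(\mu,\cL_-)$. Since $1-\alpha<1/2$, we can choose $r,\sigma\in(0,1/2)$ so that
\[
B=\{|z|\le r\}\quad\text{and}\quad O=\{(x,y):y<-2r-\sigma|x|\}
\]
satisfy $\gamma(B)<1-\alpha<\gamma(O)$. Every member of $\cH_{d-1}(\sigma)$ that meets $B$ contains $O$. Let $\psi$ be radial and supported in $B$. Rotating the design does not change $e$, so we need only treat $f$ itself.

Let $\mathcal E$ be the event that $\mu(O)>1-\alpha$ and $\mu(B^c)>\alpha$. We claim that \eqref{eq:bad} still holds. Let $O'$ be open and $a<\gamma(O')$. Choose finitely many smooth $g_i\ge0$ with $\sum_ig_i\le\one_{O'}$ and $\sum_i\gamma(g_i)>a$, each supported in a ball of probability less than $1-\alpha$, with center $z_i$. For the model $(-|z-z_i|^2,g_i)$ we have
\[
(1-\alpha)S(\gamma)=\gamma(g_i),\qquad(1-\alpha)S(\mu)\le\mu(g_i).
\]
If $\mu(O')\le a$, the absolute errors of these models add up to at least a fixed positive number. Each $g_i$ is a fixed multiple of a member of $\cG$. The claim follows on taking $O'=O$ and $O'=B^c$.

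For a closed convex $K\supset O$, take $L(z)=-|z|^2-\beta\dist(z,K)^2$ and $g=\psi$. Let $\nu=\gamma$, or let $\nu=\mu$ on $\mathcal E$. Since $\nu(B)<1-\alpha$, we have $v(\nu)<-r^2$. Since $\nu(K)>1-\alpha$, the value $v(\nu)$ is bounded below as $\beta\to\infty$. Hence $(1-\alpha)(S(\mu)-S(\gamma))\to f(K)$ on $\mathcal E$, and we conclude as in (a).
\end{proof}

For a function $k$ on $\R^{m+1}$ and $R,T>0$, write
\[
k_{R,T}(x,y)=R^mTk(Rx,Ty),\qquad
\hat k(\xi,\lambda)=\int k(x,y)e^{-\ii(\xi\cdot x+\lambda y)}\dd x\dd y.
\]
The norm $\|\cdot\|_1$ refers to Lebesgue measure. The following inequality is proved in the Appendix.

\begin{proposition}\label{prop:key}
Let $m\ge0$ and $\sigma>0$. Let $k$ be a Schwartz function with $\hat k$ supported in a compact subset of $\{\lambda\ne0,\ |\xi|\le\sigma|\lambda|\}$. Let $f$ be a random finite signed measure supported in a fixed ball of radius $1$ in $\R^{m+1}$. Then, for $R,T>0$ and $q\in\{1,2\}$,
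\[
\E\|f*k_{R,T}\|_1\le C(1+R+T)(1+R)^{m/2}\,[\log(2+R)]^{(2-q)(m+2)/2}\,\Delta_q(f,40\sigma R/T),
\]
where $C$ depends only on $m$, $\sigma$ and $k$.
\end{proposition}

\subsection{Lower bounds}

\begin{theorem}[Arbitrary designs]\label{thm:low}
Every design $\mu$ of size $n\ge2$ satisfies
\[
e_2(\mu,\cL_\pm)\ge cn^{-\kappa_\pm},\qquad
e_1(\mu,\cL_\pm)\ge cn^{-\kappa_\pm}(\log n)^{-(d+1)/2}.
\]
\end{theorem}

\begin{proof}
For the class under consideration, put $e=e_q(\mu,\cL_\pm)(\log n)^{(2-q)(d+1)/2}$. We must show that $e\ge cn^{-\kappa_\pm}$. Take $\psi$ and $f$ from Lemma~\ref{lem:red}, and let $\eta=\gamma(\psi)>0$. In the convex case, $\sigma$ is a large constant determined by the kernels below, which depend only on $d$.

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $k^0$ on $\R^d$ by $\hat k^0(\zeta)=\prod_i\chi(\zeta_i)$. We first show that, for a large constant $C_1$,
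\begin{equation}\label{eq:rough}
\|f*k^0_{R,T}\|_1\ge\eta/2\qquad\text{if }R,T\ge C_1\text{ and }R^{d-1}T\ge C_1n.
\end{equation}
Choose $A$ with $\int_{|z|_\infty>A}|k^0|\le\eta/8$. Let $O$ be the union of the boxes with half-widths $A/R,\dots,A/R,A/T$ centered at the atoms of $\mu$. Its volume is at most $(2A)^d/C_1$, and the integral of $|(\psi\mu)*k^0_{R,T}|$ over $O^c$ is at most $\eta/8$. For large $C_1$ we also have $\gamma(\psi\one_O)\le\eta/8$, and $(\psi\gamma)*k^0_{R,T}$ is within $\eta/8$ of the density of $\psi\gamma$ in $L^1$. Integrating over $O^c$ proves \eqref{eq:rough}.

At low frequencies, comparing $f$ with a point mass at the center of its supporting ball gives $\|f*k^0_{r,r}\|_1\le C|f(\R^d)|+Cr$. Fix a power of two $r_0\le1$ for which the last term is at most $\eta/4$. Note that $f(\R^d)=f(K)$ for a half-space $K\in\cH_{d-1}(\sigma)$, so $\E|f(\R^d)|\le Ce$.

Put $k^1=k^0_{2,2}-k^0$ and $k^2=k^0_{1,2}-k^0$. Let $R\le T\le Cn$ be powers of two that satisfy the conditions in \eqref{eq:rough}. Telescoping gives
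\begin{equation}\label{eq:tele}
\frac\eta4\le Ce+\sum_{r_0\le r<R}\E\|f*k^1_{r,r}\|_1+\sum_{R\le t<T}\E\|f*k^2_{R,t}\|_1,
\end{equation}
where $r$ and $t$ run over powers of two. The support of $\hat k^1$ lies in $\{1\le|\zeta|_\infty\le4\}$. That of $\hat k^2$ lies in $\{|\xi|_\infty\le2,\ 1\le|\lambda|\le4\}$.

\emph{Concave losses.} Take $T=R\asymp n^{1/d}$. Use a smooth partition of unity to split $\hat k^1$ into finitely many pieces, each supported in a rotation of the cone $\{|\xi|\le\sigma|\lambda|/40\}$. Proposition~\ref{prop:key} with $m=d-1$ and Lemma~\ref{lem:red}(b) give $\E\|f*k^1_{r,r}\|_1\le C(1+r)^{(d+1)/2}e$. By \eqref{eq:tele}, $1\le CR^{(d+1)/2}e$, as required.

\emph{Convex losses.} For $\sigma\ge80\sqrt d$, Proposition~\ref{prop:key} with $m=d-1$ and Lemma~\ref{lem:red}(a) give
\begin{equation}\label{eq:vert}
\sum_{R\le t<T}\E\|f*k^2_{R,t}\|_1\le CTR^{(d-1)/2}e.
\end{equation}
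We claim that
\begin{equation}\label{eq:edge}
\E\|f*k^1_{r,r}\|_1\le C(1+r)^{(d+2)/2}e.
\end{equation}
Split $\hat k^1$ into $d$ smooth pieces, the $i$th supported where $|\zeta_i|\ge1/2$. Proposition~\ref{prop:key} applies directly to the $d$th piece. The other pieces contain horizontal frequencies, which are not normal to any Lipschitz graph. We reach them through the edges of convex sets.

By symmetry, consider the piece $k$ with $i=d-1$. Use the volume-preserving coordinates
\[
x'=(z_1,\dots,z_{d-2}),\qquad y'=z_{d-1}+z_d,\qquad u=z_d.
\]
The frequency dual to $y'$ is $\zeta_{d-1}$, which does not vanish on the support of $\hat k$. Choose $k'$ on $\R^{d-1}$ as in Proposition~\ref{prop:key}, with $\hat k'=1$ on the projection of this support onto the frequencies dual to $(x',y')$. Choose $\delta>0$ so small that the Fourier transform of $\one_{[0,\delta)}$ has no zeros on the projection onto the remaining frequency. Division of Fourier transforms gives $k=k''*(k'\otimes\one_{[0,\delta)})$ with $k''$ a Schwartz function. Therefore
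\[
\|f*k_{r,r}\|_1\le Cr\int_\R\|f_u*k'_{r,r}\|_1\dd u,
\]
where $f_u$ is the image under $z\mapsto(x',y')$ of the restriction of $f$ to $\{u-\delta/r<z_d\le u\}$. The measure $f_u$ is supported in a fixed ball of radius $1$, and it vanishes for $u$ outside an interval of length $1+\delta/r$. For a concave function $p$ on $\R^{d-2}$,
\[
f_u([p])=f(K_u)-f(K_{u-\delta/r}),\qquad K_u=\{z:z_d\le\min(u,\ p(x')-z_{d-1})\}.
\]
If $p$ has Lipschitz constant $\sigma'$, then $K_u\in\cH_{d-1}(\sigma'+1)$. Thus $\Delta_q(f_u,\sigma')\le2\Delta_q(f,\sigma'+1)$. For $\sigma$ large enough, Proposition~\ref{prop:key} with $m=d-2$ gives $\E\|f_u*k'_{r,r}\|_1\le C(1+r)^{d/2}e$. This proves \eqref{eq:edge}.

Combining \eqref{eq:tele}--\eqref{eq:edge}, we find
\[
1\le C\bigl(R^{(d+2)/2}+TR^{(d-1)/2}\bigr)e.
\]
Take $T=R^{3/2}$, with $R$ the smallest power of four allowed by \eqref{eq:rough}. Then $R\asymp n^{2/(2d+1)}$, and $e\ge cn^{-(d+2)/(2d+1)}$.
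\end{proof}

For each $d$, nets exist for all large $m$ with $b$ and $t$ fixed. Their sizes, and those of the ray design, have bounded consecutive ratios. Theorems~\ref{thm:net}, \ref{thm:ray} and \ref{thm:low} therefore give the optimal rates.

\begin{corollary}
Let $d\ge2$ and $\alpha\in(1/2,1)$. With infima over all designs of size $n\ge2$,
\[
\inf_\mu e_2(\mu,\cL_\pm)\asymp n^{-\kappa_\pm},\qquad
\frac{cn^{-\kappa_\pm}}{(\log n)^{(d+1)/2}}\le\inf_\mu e_1(\mu,\cL_\pm)\le Cn^{-\kappa_\pm}.
\]
\end{corollary}

We next show that the faster rate for convex losses is incompatible with a bounded gain.

\begin{theorem}[Bounded gain]\label{thm:gain}
Fix $\Gamma<\infty$. For all sufficiently large $n$, every design of size $n$ with gain at most $\Gamma$ satisfies
\[
e_2(\mu,\cL_+)\ge cn^{-\kappa_-},\qquad e_1(\mu,\cL_+)\ge cn^{-\kappa_-}(\log n)^{-(d+1)/2},
\]
where $c$ also depends on $\Gamma$. In particular, the order in Theorem~\ref{thm:net} is exact for both classes.
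\end{theorem}

\begin{proof}
Keep the notation of the convex case above. For $R\ge1$, \eqref{eq:gain} and the decay of $k^0$ give
\[
\E|f*k^0_{R,R}(z)|^2\le C\Gamma n^{-1}R^d(1+|z|)^{-2d-2}.
\]
Hence $\E\|f*k^0_{R,R}\|_1\le C(\Gamma R^d/n)^{1/2}$. Choose a power of two $R\asymp n^{1/d}$ for which this is at most $\eta/4$. For large $n$ we have $R\ge C_1$, and we can choose a power of two $T\ge R$ with $T\asymp n^{1/d}$ and $R^{d-1}T\ge C_1n$. Since $k^0_{R,T}-k^0_{R,R}=\sum_{R\le t<T}k^2_{R,t}$, the bounds \eqref{eq:rough} and \eqref{eq:vert} give $\eta/4\le CTR^{(d-1)/2}e$.
\end{proof}

\begin{remark}
The lower bounds use only losses $L=\pm(|z-z_0|^2+\beta\dist(z,K)^2)$ with $K$ closed and convex and $\beta\ge0$, and only smooth $g$ of compact support. For small $|\theta|$, the loss $L+\theta g$ is $C^1$ and strongly convex or concave. Its VaR surface is a compact $C^1$ hypersurface on which the gradient does not vanish. So the VaR is differentiable in $\theta$, the surface has finite Minkowski content in the uniform coordinates, and $g$ has bounded Hardy--Krause variation in those coordinates. These models thus satisfy the hypotheses of the error bounds of \citet{he}.
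\end{remark}

\section{The Delta-Gamma Model}\label{sec:ex}

Consider the quadratic loss
\[
L=a_0+a^\top X+X^\top AX,\qquad X=\bar x+\Sigma^{1/2}Z,
\]
with $\Sigma$ positive definite, and let $\theta$ be a component of the mean $\bar x$. Then $L\in\cL_+$ if $A$ is positive definite, which is the case treated by \citet{he}, and $L\in\cL_-$ if $A$ is negative definite. The derivative $g$ is affine, so a truncation is needed.

\begin{corollary}
For a fixed model of this form with $A$ positive definite, the ray design has RMSE $O(n^{-\kappa_+}\sqrt{\log n})$. With $A$ positive or negative definite, scrambled nets with fixed $b$ and $t$ have RMSE $O(n^{-\kappa_-}\sqrt{\log n})$.
\end{corollary}

\begin{proof}
The functional \eqref{eq:S} is linear in $g$. With a smooth cutoff, write $g=g_1+g_2$, where $g_1$ is $O(\sqrt{\log n})$ times a member of $\cG$ and $|g_2|\le|g|\one\{|z|\ge4\sqrt{\log n}\}$. Theorems~\ref{thm:net} and \ref{thm:ray} handle $g_1$. Both designs are unbiased, so $\E[\mu(|g_2|)^2]\le\gamma(g_2^2)=O(n^{-2})$. Hence $g_2$ contributes $O(1/n)$.
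\end{proof}

We do not claim that these rates are optimal within the quadratic family. Table~\ref{tab} lists the exponents for three dimensions.

\begin{table}[ht]
\centering
\caption{Exponents $\kappa$ in the error rate $n^{-\kappa}$.}\label{tab}
\begin{tabular}{llccc}
\toprule
 & $\kappa$ & $d=2$ & $d=5$ & $d=10$\\
\midrule
Upper bound of \citet{he} & $1/2+1/(4d-2)$ & 0.667 & 0.556 & 0.526\\
Optimal over $\cL_-$ & $1/2+1/(2d)$ & 0.750 & 0.600 & 0.550\\
Optimal over $\cL_+$ & $1/2+3/(4d+2)$ & 0.800 & 0.636 & 0.571\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For Gaussian risk factors and $\alpha>1/2$, we determined how much the choice of points can do for the IPA estimator over strictly concave and strictly convex losses. Scrambled nets have the optimal order for the first class, and the ray design for the second. In both cases the gain over the Monte Carlo exponent is of order $1/d$.

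The lower bounds are worst-case statements. The difficult model may depend on $n$ and on the law of the design, and its derivatives are not bounded uniformly. The bounds do not apply to smoothed or conditional estimators, or to points tailored to the loss. We do not know whether the logarithmic factor in the mean error bound can be removed.

\section{Appendix}

We prove Proposition~\ref{prop:key}. We first recover $f*k_{R,T}$ from the masses of small parabolic caps. We then place many caps on one random convex set and cut them off with random signs, following \citet{schmidt} and \citet{bakhvalov}. Unlike theirs, our caps need not be free of points. The last step sums interactions over pairs of caps, in the spirit of \citet{cordoba}. Constants here depend on $m$, $\sigma$ and $k$. For $m=0$, the space $\R^m$ is a point of unit mass and there is a single cap.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
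\emph{Step 1: normalization.} Translate the supporting ball to the origin. Replacing $k$ by $k_{1/\sigma,1}$ and $R$ by $\sigma R$, we may take $\sigma=1$. Split $\hat k$ according to the sign of $\lambda$. Since $f$ is real, conjugation reduces the negative part to the positive one. So we may assume that $1/A\le\lambda\le A$ on the support of $\hat k$.

Let $R_0$ be a large constant and $R'=R+R_0$. The change of variables $(x,y)\mapsto(Rx/R',Ty/R')$ turns the kernel into $k_{R',R'}$ and the slope $40R/T$ into $40$. It maps the support of $f$ into $\{|x|\le1,\ |y|\le H\}$, where $H=1+T/R'$. Writing $R$ for $R'$, we must prove
\begin{equation}\label{eq:goal}
\E\|f*k_{R,R}\|_1\le CHR^{1+m/2}(\log R)^{(2-q)(m+2)/2}\Delta_q(f,40).
\end{equation}
Put $M=\sqrt R$.

\emph{Step 2: inversion from caps.} Fix a realization of $f$. Choose $\delta\in(0,1/4]$ with $\delta+A\delta^2\le1$. For $a\in\R^m$ define
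\[
E_a=\{(s,t):-\delta^2/R<t-a\cdot s\le-|s|^2\},\qquad X(x,h,a)=f((x,h)+E_a).
\]
For $|a|\le2$, $X$ vanishes unless $|x|\le2$ and $|h|\le H+1$. Its Fourier transform in $(x,h)$ is
\[
\frac{\hat f(\xi,\lambda)}{M^mR}\,\Xi\Bigl(\frac{\xi+\lambda a}M,\frac\lambda R\Bigr),\qquad
\Xi(\eta,\tau)=\int_{-\delta^2<t\le-|s|^2}e^{\ii(\eta\cdot s+\tau t)}\dd s\dd t.
\]
By the choice of $\delta$, $\operatorname{Re}\Xi>0$ for $|\eta|\le1$ and $|\tau|\le A$.

Take a nonzero even Schwartz function $\vartheta$ on $\R^m$ with $\hat\vartheta\ge0$ supported in the unit ball. The averaging operator
\[
\mathcal A_aV(x,h)=\int V(x+s,h+a\cdot s)M^m\vartheta(Ms)\dd s
\]
is self-adjoint, with multiplier $\hat\vartheta((\xi+\lambda a)/M)$. The function $b(\tau)=\int\hat\vartheta(\eta)\Xi(\eta,\tau)\dd\eta$ has no zeros on $[-A,A]$. Let $k^*$ be the Schwartz function with Fourier transform $\hat k(\xi,\lambda)\lambda^m/b(\lambda)$.

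On the support of $\widehat{k_{R,R}}$ we have $|\xi|\le\lambda$ and $M/\lambda\le A/M\le1$. So the multiplier of $\mathcal A_a$ vanishes there for $|a|>2$. Substituting $\eta=(\xi+\lambda a)/M$ on the Fourier side, we obtain
\[
f*k_{R,R}=R^{m+1}\int_{|a|\le2}k^*_{R,R}*\mathcal A_aX(\cdot,\cdot,a)\dd a.
\]
Choose $U$ with $|U|\le1$ and $\|f*k_{R,R}\|_1=\int(f*k_{R,R})\overline U$. Let $V$ be the image of $U$ under the adjoint of convolution with $k^*_{R,R}$, and put $G(x,h,a)=\mathcal A_aV(x,h)$. Then $|V|,|G|\le C$, and
\begin{equation}\label{eq:dual}
\|f*k_{R,R}\|_1\le R^{m+1}\int_{|a|\le2}\iint|XG|\dd x\dd h\dd a.
\end{equation}
For each $x$, the spectrum of $V(x,\cdot)$ lies in $[R/A,AR]$.

\emph{Step 3: a local $L^2$ bound.} We show that, for all $x,h_0,a_0$ and $r,w>0$,
\begin{equation}\label{eq:local}
\int_{|a-a_0|\le r}\int_{|h-h_0|\le w}|G(x,h,a)|^2\dd h\dd a\le CM^{-m}w\Bigl(1+\frac r{Mw}\Bigr)^2.
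\end{equation}
Replacing $V(s,y)$ by $V(x+s,h_0+y+a_0\cdot s)$ preserves its bound and its spectrum in $y$. So we may take $x=a_0=0$ and $h_0=0$. Put $V_1(s,y)=V(s,y)/(\ii+y/w)$. Then $\int|V_1(s,y)|^2\dd y\le Cw$. The function $e^{-\ii Ry/A}V(s,y)$ extends to a bounded holomorphic function of $y$ in the upper half-plane. By the Paley--Wiener theorem, the Fourier transform $\tilde V_1(s,\lambda)$ of $V_1$ in $y$ vanishes for $\lambda<R/A$. For any fixed Schwartz function $\varphi$, Plancherel's identity in $h$ and then in $a$ gives
\begin{align*}
&\iint\Bigl|\int V_1(s,h+a\cdot s)M^m\varphi(Ms)\dd s\Bigr|^2\dd h\dd a\\
&\qquad=(2\pi)^{m-1}\iint\lambda^{-m}|\tilde V_1(s,\lambda)|^2M^{2m}|\varphi(Ms)|^2\dd s\dd\lambda\le CM^{-m}w.
\end{align*}
Now write
\[
V(s,h+a\cdot s)=\Bigl(\ii+\frac hw+\frac{a\cdot Ms}{Mw}\Bigr)V_1(s,h+a\cdot s).
\]
The last bound, applied with $\varphi(s)=\vartheta(s)$ and $\varphi(s)=s_i\vartheta(s)$, yields \eqref{eq:local}.

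\emph{Step 4: a random concave function.} Let $\ell$ run over the powers of two in $(1/(8M),1]$, and let $J\le C\log R$ be their number. Let $\phi$ be smooth, equal to $1$ on $[-1,1]^m$ and supported in $[-2,2]^m$. Define
\[
W(x)=\frac{c_0}J\sum_\ell\sum_{u\in\Z^m}\ell^2\phi(x/\ell-u)\bigl\{Y_{\ell,u}+Y'_{\ell,u}\cdot(x/\ell-u)\bigr\},
\]
where the pairs $(Y_{\ell,u},Y'_{\ell,u})$ are uniform on $[-1,1]^{m+1}$. The constant $c_0=c_0(m)$ is so small that $|W|$, $|\nabla W|$ and $\|\nabla^2W\|$ are at most $1$. Put
\[
Q(x)=h_*+a_*\cdot x-4|x|^2+W(x),
\]
with $h_*$ uniform on $[-57H,57H]$ and $a_*$ uniform on the centered ball of radius $19$. Let $x_*$ be uniform on $[0,1)^m$. All these variables are independent of each other and of $f$, and $\E'$ denotes expectation over them.

The \emph{sites} are the points $x_j=(j+x_*)/M$, $j\in\Z^m$, with $|x_j|\le2$. Put
\[
h_j=Q(x_j),\quad a_j=\nabla Q(x_j),\quad X_j=X(x_j,h_j,a_j),\quad G_j=G(x_j,h_j,a_j).
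\]
Given $x_*$ and $W$, the pair $(h_j,a_j)$ is uniform on a set of volume $CH$. This set contains $\{|h|\le H+1,\ |a|\le2\}$ and lies in $\{|h|\le112H,\ |a|\le36\}$. The sites have intensity $M^m$, and there are at most $CM^m$ of them. Hence \eqref{eq:dual} and \eqref{eq:local} give
\begin{equation}\label{eq:sites}
\|f*k_{R,R}\|_1\le CHR^{1+m/2}\,\E'\sum_j|X_jG_j|,\qquad\E'\sum_j|G_j|^2\le C.
\end{equation}

\emph{Step 5: cutting off the caps.} Let $t_j(x)=h_j+a_j\cdot(x-x_j)$. The eigenvalues of $\nabla^2Q$ lie in $[-9,-7]$, so
\[
\tfrac72|x-x_j|^2\le t_j(x)-Q(x)\le\tfrac92|x-x_j|^2.
\]
Let $\omega(s)=|s|^2$ for $|s|\le1$ and $\omega(s)=2|s|-1$ otherwise. The function
\[
p(x)=\min_j\{t_j(x)-\omega(x-x_j)\}
\]
is concave, with Lipschitz constant at most $38$. If $|x-x_j|\le1/(4M)$, the $j$th term exceeds $Q(x)$ by at most $7/(32R)$, and every other term exceeds it by at least $45/(32R)$. The minimum is then attained at $j$. It follows that
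\[
[p]\setminus[t_j-\delta^2/R]=(x_j,h_j)+E_{a_j},
\]
and that these caps are disjoint.

Take independent random signs $\varepsilon_j$. Let $K^\pm$ be the intersection of $[p]$ with the half-spaces $[t_j-\delta^2/R]$ for which $\varepsilon_j=\pm1$. Both sets belong to $\cH_m(40)$ and are independent of $f$. Moreover, $f(K^-)-f(K^+)=\sum_j\varepsilon_jX_j$. Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\E\,\E'\Bigl(\sum_jX_j^2\Bigr)^{q/2}\le C\Delta_q(f,40)^q.
\end{equation}
For $q=2$, \eqref{eq:goal} follows from \eqref{eq:sites}, \eqref{eq:khin} and the Cauchy--Schwarz inequality.

\emph{Step 6: the first moment.} Fix $f$ and $x_*$, and take two sites $x_i\ne x_j$. Choose the scale $\ell$ with $4\ell\le|x_i-x_j|_\infty<8\ell$, and let $u\in\Z^m$ be nearest to $x_i/\ell$. The term $(\ell,u)$ of $W$ vanishes near $x_j$ and is affine near $x_i$. Condition on all variables except $(Y_{\ell,u},Y'_{\ell,u})$. This determines $(h_j,a_j)$. The pair $(h_i,a_i)$ is then uniform on a parallelepiped of volume $(2c_0/J)^{m+1}\ell^{m+2}$, which lies in a set of the form $\{|h-h_0|\le C\ell^2,\ |a-a_0|\le C\ell\}$. Since $M\ell>|i-j|_\infty/8\ge1/8$, \eqref{eq:local} gives
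\[
\E'\bigl[|G_i|^2\mid x_*,h_j,a_j\bigr]\le CJ^{m+1}(M\ell)^{-m}\le CJ^{m+1}|i-j|_\infty^{-m}.
\]
Put $D=1+\sum_i|G_i|^2$. Summing over $0<|i-j|_\infty\le4M$ and using $|G_j|\le C$, we get $\E'[D\mid x_*,h_j,a_j]\le CJ^{m+2}$. The product $X_jG_j$ is a function of $(x_*,h_j,a_j)$. The Cauchy--Schwarz inequality, followed by the conditional Jensen inequality for $D^{-1/2}$, therefore gives
\[
\E'\Bigl(\sum_jX_j^2\Bigr)^{1/2}\ge\E'\sum_j|X_jG_j|D^{-1/2}\ge cJ^{-(m+2)/2}\,\E'\sum_j|X_jG_j|.
\]
Together with \eqref{eq:sites} and \eqref{eq:khin}, this proves \eqref{eq:goal} for $q=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alexander(1990)]{alexander}
R.~Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10:115--136, 1990.

\bibitem[Bakhvalov(1959)]{bakhvalov}
N.~S. Bakhvalov. On the approximate calculation of multiple integrals (in Russian), 1959. English translation in \emph{Journal of Complexity}, 31:502--516, 2015.

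\bibitem[Beck(1987)]{beck}
J.~Beck. Irregularities of distribution. I. \emph{Acta Mathematica}, 159:1--49, 1987.

\bibitem[Beck and Chen(1993)]{beckchen}
J.~Beck and W.~W.~L. Chen. Irregularities of point distribution relative to half-planes I. \emph{Mathematika}, 40:102--126, 1993.

\bibitem[Beretti(2024)]{beretti}
T.~Beretti. The Fourier transform of planar convex bodies and discrepancy over intervals of rotations. arXiv:2408.15412, 2024.

\bibitem[Bramati et~al.(2026)]{bbm}
R.~Bramati, L.~Brandolini, and A.~Monguzzi. Discrepancy estimates for multi-dimensional non-smooth convex bodies: a case study. arXiv:2606.07028, 2026.

\bibitem[Brandolini and Travaglini(2021)]{bt}
L.~Brandolini and G.~Travaglini. Irregularities of distribution and geometry of planar convex sets. arXiv:2104.12017, 2021.

\bibitem[Chen and Travaglini(2010)]{chentrav}
W.~W.~L. Chen and G.~Travaglini. An $L^1$ estimate for half-space discrepancy. arXiv:1005.1463, 2010.

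\bibitem[C\'ordoba(1977)]{cordoba}
A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{American Journal of Mathematics}, 99:1--22, 1977.

\bibitem[De\'ak(1980)]{deak}
I.~De\'ak. Three digit accurate multiple normal probabilities. \emph{Numerische Mathematik}, 35:369--380, 1980.

\bibitem[Haber(1967)]{haber}
S.~Haber. A modified Monte-Carlo quadrature. II. \emph{Mathematics of Computation}, 21:388--397, 1967.

\bibitem[He(2019)]{he}
Z.~He. Sensitivity estimation of conditional value at risk using randomized quasi-Monte Carlo. arXiv:1908.07232, 2019.

\bibitem[He and Wang(2015)]{hewang}
Z.~He and X.~Wang. On the convergence rate of randomized quasi--Monte Carlo for discontinuous functions. \emph{SIAM Journal on Numerical Analysis}, 53:2488--2503, 2015.

\bibitem[Hong and Liu(2009)]{hongliu}
L.~J. Hong and G.~Liu. Simulating sensitivities of conditional value at risk. \emph{Management Science}, 55:281--293, 2009.

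\bibitem[Liu(2024)]{liu}
Y.~Liu. Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis. arXiv:2405.05181, 2024.

\bibitem[Montgomery(1994)]{montgomery}
H.~L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.

\bibitem[Owen(1995)]{owen95}
A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

\bibitem[Owen(1998)]{owen98}
A.~B. Owen. Scrambling Sobol' and Niederreiter--Xing points. \emph{Journal of Complexity}, 14:466--489, 1998.

\bibitem[Schmidt(1975)]{schmidt}
W.~M. Schmidt. Irregularities of distribution. IX. \emph{Acta Arithmetica}, 27:385--396, 1975.

\end{thebibliography}
\end{document}
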